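\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Direct Proof of the Refined Policy Improvement Bounds for MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The policy improvement bound of \citet{Dai2021} stays meaningful as the discount factor tends to one. Its proof compares the state distributions of two policies, using the performance difference identity and a perturbation identity for Markov chains. We give a proof that needs neither identity and never mentions the state distribution of the new policy. The Bellman equation and two defining equations of the group inverse give a formula for the difference of returns that holds at every state. Averaging this formula yields the bound, in two-sided form and with the same constant. The same lines prove the average reward bound without a passage to the limit.
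\end{abstract}

\section{Introduction}

\citet{Kakade2002} expressed the difference of the discounted returns of two policies in a Markov decision process (MDP) as an expected advantage, with states drawn under the \emph{new} policy. This is the performance difference identity. Trust region policy optimization \citep{Schulman2015} maximizes a surrogate in which states are drawn under the \emph{old} policy, and a policy improvement bound controls the resulting error. The bounds in \citep{Schulman2015, Achiam2017} blow up as the discount factor $\gamma$ tends to one.

\citet{Dai2021} removed this defect. They replaced the factor $(1-\gamma)^{-1}$ in the bound of \citet{Achiam2017} by an ergodicity coefficient of a group inverse; see also \citep[Section 4.1.2]{Gluzman2022}. Related bounds with Kemeny's constant were obtained in \citep{Zhang2021, Ma2021}. All of these proofs have two stages. The performance difference identity first reduces the problem to the distance between two state distributions. Markov chain perturbation theory then estimates that distance.

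In this note we prove the theorem of Dai and Gluzman without either stage. Let $\Delta$ be the difference of returns, $g$ the vector of expected advantages, and $e$ the vector of ones. Let $M$ be the matrix whose group inverse $D$ appears in the theorem. We show in two lines that
\[
\Delta e=g-MDg.
\]
We are free to average this identity over any state distribution. When we choose that of the old policy, the first term on the right becomes the surrogate, and the second is bounded by the definition of the ergodicity coefficient.

The tools we use are classical. The equation that links $g$ to the difference of two value functions goes back to policy iteration \citep{Howard1960}. Generalized inverses have long been used to solve the singular linear systems of Markov chains \citep{Meyer1975, Hunter2000}. Comparing two chains through the Poisson equation of one of them is also a standard device; see, e.g., \citep{Glynn1996, Cao1997, Ortner2024}. The closest work on the surrogate is \citep[Lemma 5]{Tomczak2019}, which expresses its error exactly through the difference of the two state-action value functions, but does not involve the group inverse. Our contribution is the short route from these tools to the bound in \citep{Dai2021}.

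\section{Preliminaries}

We keep the notation of \citep{Dai2021}. The MDP has a finite state space $\X$ with at least two states, a finite action space $\A$, transition probabilities $P(y|x,a)$, rewards $r(x,a)$, and an initial distribution $\mu$. A stationary randomized policy $\pi$ has the transition matrix and reward vector
\[
P^\pi(x,y):=\sum_{a\in\A}\pi(a|x)P(y|x,a),\qquad r^\pi(x):=\sum_{a\in\A}\pi(a|x)r(x,a).
\]
Functions and distributions on $\X$ are column vectors, with norms $\|v\|_1:=\sum_x|v(x)|$ and $\|v\|_\infty:=\max_x|v(x)|$. For two policies $\pi$ and $\tilde\pi$ we write
\[
\TV(x):=\frac12\sum_{a\in\A}\big|\tilde\pi(a|x)-\pi(a|x)\big|.
\]

\subsection{MDPs with discounted returns}

For $\gamma\in[0,1)$, the value function, the normalized return, and the discounted state distribution of $\pi$ are
\[
V_\gamma^\pi:=\sum_{t=0}^\infty(\gamma P^\pi)^t r^\pi,\qquad
\eta_\gamma^\pi(\mu):=(1-\gamma)\mu^TV_\gamma^\pi,\qquad
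(d_\gamma^\pi)^T:=(1-\gamma)\mu^T\sum_{t=0}^\infty(\gamma P^\pi)^t.
\]
The entries of $d_\gamma^\pi$ are nonnegative and sum to one. Splitting off the term $t=0$ in each series gives
\begin{align}
V_\gamma^\pi&=r^\pi+\gamma P^\pi V_\gamma^\pi,\label{eq:bellman}\\
(d_\gamma^\pi)^T&=(1-\gamma)\mu^T+\gamma(d_\gamma^\pi)^TP^\pi.\label{eq:flow}
\end{align}
The advantage function is $A_\gamma^\pi(x,a):=r(x,a)+\gamma\sum_yP(y|x,a)V_\gamma^\pi(y)-V_\gamma^\pi(x)$.

\subsection{MDPs with average rewards}

For this criterion only, we assume that the MDP is unichain, that is, each $P^\pi$ has a single recurrent class. Then $P^\pi$ has a unique stationary distribution $d^\pi$, and the average reward is $\eta^\pi=(d^\pi)^Tr^\pi$. The relative value function is $V^\pi:=\sum_{t\geq0}(P^\pi)^t(r^\pi-\eta^\pi e)$, summed in the Ces\`aro sense if the chain is periodic. It is finite and satisfies
\begin{equation}\label{eq:bellman_av}
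V^\pi=r^\pi-\eta^\pi e+P^\pi V^\pi,
\end{equation}
see \citep[Section 8.2]{Puterman2005}. The relative advantage function is $A^\pi(x,a):=r(x,a)-\eta^\pi+\sum_yP(y|x,a)V^\pi(y)-V^\pi(x)$.

\section{Direct Proof of the Policy Improvement Bounds}\label{sec:main}

The statement of the theorem involves two definitions. The first is the group inverse of a square matrix $M$, which is the unique matrix $D$ with
\[
MDM=M,\qquad MD=DM,\qquad DMD=D.
\]
It exists whenever $M=I-S$ for a stochastic matrix $S$ \citep{Meyer1975}.\footnote{The theorem presupposes this fact; here is the reason for it. If $M^2v=0$, then $S^tv=v-tMv$ for all $t$, and boundedness forces $Mv=0$. So the kernel and the range of $M$ are complementary. Take $D$ to be zero on the kernel and the inverse of $M$ on the range.} We write $D_\gamma^\pi$ for the group inverse of $I-P_\gamma^\pi$, where
\[
P_\gamma^\pi:=\gamma P^\pi+(1-\gamma)e\mu^T,
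\]
and $D^\pi$ for the group inverse of $I-P^\pi$. The second is the one-norm ergodicity coefficient \citep{Seneta1991},
\begin{equation}\label{eq:tau}
\tau_1[D]:=\max\big\{\|D^Tu\|_1:\ \|u\|_1=1,\ u^Te=0\big\}.
\end{equation}

Theorem 1 in \citep{Dai2021} is the lower bound on $\eta_\gamma^{\tilde\pi}(\mu)-\eta_\gamma^\pi(\mu)$ contained in the following statement.

\begin{theorem}\label{thm:main}
For any $\gamma\in[0,1)$ and any two policies $\pi$ and $\tilde\pi$,
\[
\bigg|\,\eta_\gamma^{\tilde\pi}(\mu)-\eta_\gamma^\pi(\mu)-\underset{x\sim d_\gamma^\pi,\,a\sim\tilde\pi(\cdot|x)}{\E}\big[A_\gamma^\pi(x,a)\big]\bigg|
\leq 2\gamma\,\epsilon_\gamma^{\tilde\pi}\,\tau_1\big[D_\gamma^{\tilde\pi}\big]\underset{x\sim d_\gamma^\pi}{\E}\big[\TV(x)\big],
\]
where $\epsilon_\gamma^{\tilde\pi}:=\max_{x\in\X}\big|\E_{a\sim\tilde\pi(\cdot|x)}[A_\gamma^\pi(x,a)]\big|$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
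We abbreviate $M:=I-P_\gamma^{\tilde\pi}$, $D:=D_\gamma^{\tilde\pi}$, $d:=d_\gamma^\pi$, and set
\[
g(x):=\underset{a\sim\tilde\pi(\cdot|x)}{\E}\big[A_\gamma^\pi(x,a)\big],\qquad
h:=V_\gamma^{\tilde\pi}-V_\gamma^\pi,\qquad
\Delta:=\eta_\gamma^{\tilde\pi}(\mu)-\eta_\gamma^\pi(\mu)=(1-\gamma)\mu^Th.
\]
By the Bellman equation \eqref{eq:bellman} for $\tilde\pi$,
\begin{equation}\label{eq:poisson}
g=r^{\tilde\pi}-(I-\gamma P^{\tilde\pi})V_\gamma^\pi=(I-\gamma P^{\tilde\pi})h=Mh+\Delta e.
\end{equation}
Since $MDM=M$ and $MDe=DMe=0$, multiplying by $MD$ gives $MDg=Mh$. Hence
\begin{equation}\label{eq:key}
\Delta e=g-MDg.
\end{equation}
Multiplying \eqref{eq:key} by $d^T$ and using \eqref{eq:flow}, we get
\begin{equation}\label{eq:error}
\Delta-d^Tg=w^TDg,\qquad\text{where}\quad w^T:=-d^TM=\gamma d^T(P^{\tilde\pi}-P^\pi).
\end{equation}
The vector $w$ satisfies $w^Te=0$ and
\begin{equation}\label{eq:w}
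\|w\|_1\leq\gamma\sum_{x,a,y}d(x)\,\big|\tilde\pi(a|x)-\pi(a|x)\big|\,P(y|x,a)=2\gamma\underset{x\sim d}{\E}\big[\TV(x)\big].
\end{equation}
Therefore, by \eqref{eq:tau},
\[
|\Delta-d^Tg|\leq\|g\|_\infty\|D^Tw\|_1\leq\epsilon_\gamma^{\tilde\pi}\,\tau_1[D]\,\|w\|_1\leq2\gamma\,\epsilon_\gamma^{\tilde\pi}\,\tau_1[D]\underset{x\sim d}{\E}\big[\TV(x)\big].\qedhere
\]
\end{proof}

In \citep{Dai2021} the average reward bound is obtained by letting $\gamma\to1$, which requires the convergence of returns, advantages, state distributions, and ergodicity coefficients. The proof above can instead be run at $\gamma=1$.

\begin{corollary}\label{cor:av}
For any two policies $\pi$ and $\tilde\pi$ in a unichain MDP,
\[
\bigg|\,\eta^{\tilde\pi}-\eta^\pi-\underset{x\sim d^\pi,\,a\sim\tilde\pi(\cdot|x)}{\E}\big[A^\pi(x,a)\big]\bigg|
\leq 2\,\epsilon^{\tilde\pi}\,\tau_1\big[D^{\tilde\pi}\big]\underset{x\sim d^\pi}{\E}\big[\TV(x)\big],
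\]
where $\epsilon^{\tilde\pi}:=\max_{x\in\X}\big|\E_{a\sim\tilde\pi(\cdot|x)}[A^\pi(x,a)]\big|$.
\end{corollary}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:av}}]
We define $M,D,d,g,h$ as before with the subscript $\gamma$ removed, and set $\Delta:=\eta^{\tilde\pi}-\eta^\pi$. By \eqref{eq:bellman_av} for $\tilde\pi$, we have $g=r^{\tilde\pi}-\eta^\pi e-MV^\pi=Mh+\Delta e$. The lines after \eqref{eq:poisson} now apply with $\gamma=1$, equation \eqref{eq:flow} being $d^T=d^TP^\pi$.
\end{proof}

We now compare the two proofs of Theorem \ref{thm:main}. The one in \citep{Dai2021} is brief on the page, but it rests on three separate results:
\begin{enumerate}
\item[(i)] the performance difference identity $\Delta=(d_\gamma^{\tilde\pi})^Tg$, which enters through \citep{Achiam2017};
\item[(ii)] a lemma stating that $d_\gamma^\pi$ and $d_\gamma^{\tilde\pi}$ are the stationary distributions of $P_\gamma^\pi$ and $P_\gamma^{\tilde\pi}$;
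\item[(iii)] the perturbation identity of \citet{Meyer1980} for $d_\gamma^{\tilde\pi}-d_\gamma^\pi$. This in turn uses the formula $I-MD=e(d_\gamma^{\tilde\pi})^T$, and so the fact that $1$ is a simple eigenvalue of $P_\gamma^{\tilde\pi}$.
\end{enumerate}
One can trade (ii) and (iii) for the resolvent identity used in \citep{Achiam2017}. It is then necessary to relate $(I-\gamma P^{\tilde\pi})^{-1}$ to $D$, which is the purpose of Lemma 4 in \citep{Dai2021}.

Our proof shares its closing norm estimates with the original. Of (i)--(iii) it retains only the recursion \eqref{eq:flow}, which is the content of (ii), and only for the old policy. Everything else is replaced by the two lines \eqref{eq:poisson} and \eqref{eq:key}. These lines do not reprove (iii). Indeed, the step from $g=Mh+\Delta e$ to \eqref{eq:key} is valid for every matrix $M$ that has a group inverse and satisfies $Me=0$, whatever the dimension of its kernel, while the formula behind (iii) fails unless that dimension is one.

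\section{Interpretation of $\tau_1[D_\gamma^\pi]$ through Value Functions}

Nothing in this section is needed for Section \ref{sec:main}. We use the same step to explain what the coefficient measures. The span of a vector is $\spn(v):=\max_xv(x)-\min_xv(x)$. We recall the classical duality
\begin{equation}\label{eq:dual}
\max\big\{u^Tv:\ \|u\|_1=1,\ u^Te=0\big\}=\tfrac12\spn(v).
\end{equation}
For the upper bound, subtract from $v$ the midpoint of its range. For equality, let $u$ equal $\frac12$ at a largest entry of $v$ and $-\frac12$ at a smallest one.

\begin{lemma}\label{lem:span}
For any policy $\pi$ and any $\gamma\in[0,1)$, the coefficient $\tau_1[D_\gamma^\pi]$ is the least constant $C$ such that
\[
\spn(f)\leq C\spn\big((I-\gamma P^\pi)f\big)\qquad\text{for all vectors }f.
\]
In particular, it does not depend on $\mu$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:span}}]
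Here we write $M:=I-P_\gamma^\pi$ and $D:=D_\gamma^\pi$. By \eqref{eq:tau}, \eqref{eq:dual}, and $De=D^2Me=0$,
\[
\tau_1[D]=\tfrac12\max_{\|v\|_\infty\leq1}\spn(Dv)=\max_{\spn(v)\leq1}\spn(Dv).
\]
The map $f\mapsto v=(I-\gamma P^\pi)f$ is a bijection, so it suffices to show that $\spn(Dv)=\spn(f)$. The vector $v-Mf$ is a multiple of $e$, so $MDv=Mf$ as before. Thus $z:=Dv-f$ satisfies $z=P_\gamma^\pi z$. This gives $\spn(z)\leq\gamma\spn(z)$, and $z$ is constant.
\end{proof}

We return to the notation of the proof of Theorem \ref{thm:main}. Since $MDg=Mh$, the error in \eqref{eq:error} also equals $w^Th$, which is the formula of \citet[Lemma 5]{Tomczak2019}. Combining it with \eqref{eq:w}, \eqref{eq:dual}, and Lemma \ref{lem:span} for $\tilde\pi$ and $f=h$, we obtain
\[
|\Delta-d^Tg|\leq\gamma\spn(h)\underset{x\sim d}{\E}\big[\TV(x)\big]\leq\gamma\spn(g)\,\tau_1\big[D_\gamma^{\tilde\pi}\big]\underset{x\sim d}{\E}\big[\TV(x)\big].
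\]
So the error is governed by how unevenly the change of policy affects different starting states, and the coefficient converts this into a quantity computed from advantages. We also see that $2\epsilon_\gamma^{\tilde\pi}$ in Theorem \ref{thm:main} may be lowered to $\spn(g)$. The span of $g$ was used in this role by \citet{Pirotta2013}.

Finally, Lemma \ref{lem:span} and the usual Doeblin argument show how the coefficient depends on $\gamma$.

\begin{lemma}\label{lem:minor}
Suppose that $(P^\pi)^\ell(x,y)\geq\delta\mu(y)$ for all $x,y\in\X$, where $\ell\geq1$ is an integer and $\delta\in[0,1]$. Then for any $\gamma\in[0,1)$,
\[
\tau_1[D_\gamma^\pi]\leq\frac{1+\gamma+\dots+\gamma^{\ell-1}}{1-\gamma^\ell(1-\delta)}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:minor}}]
If $v=(I-\gamma P^\pi)f$, then $f=\sum_{t<\ell}(\gamma P^\pi)^tv+(\gamma P^\pi)^\ell f$. A stochastic matrix does not increase the span, and $(P^\pi)^\ell-\delta e\mu^T$ is nonnegative with row sums $1-\delta$. Hence
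\[
\spn(f)\leq\sum_{t<\ell}\gamma^t\spn(v)+\gamma^\ell(1-\delta)\spn(f),
\]
and Lemma \ref{lem:span} applies.
\end{proof}

The choice $\ell=1$, $\delta=0$ is always allowed and gives $\tau_1[D_\gamma^\pi]\leq(1-\gamma)^{-1}$, so Theorem \ref{thm:main} contains Corollary 1 in \citep{Achiam2017}. For $\delta>0$ the estimate is at most $\ell/\delta$, uniformly in $\gamma$. It is also at most half of the estimate $2\ell/(1-\gamma+\gamma^\ell\delta)$ stated in \citep[Lemma 7]{Dai2021}.

\end{document}
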